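\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\title[Thresholds for connected cake cutting]{Where connected cake cutting becomes hard: thresholds on the $k$-proportionality scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study connected divisions among $n\geq3$ players in the Robertson--Webb query model. A proportional division is easy to compute, whereas no finite protocol computes an envy-free one. Ch\`eze introduced $k$-proportionality, which runs from proportionality ($k=n$) to envy-freeness ($k=2$), and asked where on this scale the impossibility begins.\\
First, we prove that it begins at $k=n-1$, for a cake and for a pie, and even for randomized protocols.\\
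Next, we classify the anonymous fairness notions in which a player compares her share with weighted averages of the other shares. On the cake, such a notion has a finite protocol if and only if it does not imply $(n-1)$-proportionality, and it has a bounded protocol if and only if it is proportionality itself.\\
Finally, we show that the difficulty comes later when an additive error $\eps$ is allowed. On the cake, $O(n^4\log^2(n/\eps))$ queries suffice for $k=n-1$. For every sufficiently large fixed $n$ and every $k\leq n-10$, however, $(1/\eps)^{\Omega(1)}$ queries are necessary.

\smallskip
\noindent\textsc{Keywords:} fair division, cake cutting, connected pieces, query complexity.
\end{abstract}

\maketitle

\section*{Introduction}

A heterogeneous good $X$ is to be shared among $n\geq 3$ players. It is either a cake, $X=[0,1]$, or a pie, $X=\mathbb R/\mathbb Z$. The tastes of player $i$ are described by a probability measure $\mu_i$ with a density, and $(\mu_1,\ldots,\mu_n)$ is called a \emph{profile}. A division $X=X_1\sqcup\ldots\sqcup X_n$ gives $X_i$ to player $i$. It is \emph{connected} when every $X_i$ is an interval, or an arc in the case of the pie.

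A protocol learns about the profile through the queries of J.~Robertson and W.~Webb \cite{RW}. It may ask a player for the value of an interval, or for the first point at which an interval with a given origin reaches a given value. Only queries are counted. A protocol is \emph{finite} if it stops on every profile, and \emph{bounded} if its number of queries is bounded in terms of $n$. A deterministic protocol may base its decisions on arbitrary functions of the previous answers. A randomized protocol uses Borel functions of the answers and of a random seed.

We use the following notions of fairness.
\begin{itemize}
\item A division is \emph{proportional} if $\mu_i(X_i)\geq 1/n$ for all $i$.
\item It is \emph{envy-free} if $\mu_i(X_i)\geq\mu_i(X_j)$ for all $i,j$.
\item For $2\leq k\leq n$ and $\eps\geq0$, it is \emph{$\eps$-$k$-proportional} if, for every player $i$ and every set $J$ of $k-1$ other players,
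$$\mu_i(X_i)\geq\frac1{k-1}\sum_{j\in J}\mu_i(X_j)-\eps .$$
We say \emph{$k$-proportional} when $\eps=0$, and \emph{$\eps$-envy-free} when $k=2$.
\end{itemize}

The notion of $k$-proportionality is due to G.~Ch\`eze \cite[Definition 1 and Lemma 3]{Cheze}. It is proportionality for $k=n$ and envy-freeness for $k=2$. With connected pieces these two ends behave very differently. A proportional division is found with $O(n\log n)$ queries \cite{EP}, while W.~Stromquist proved that no finite protocol finds an envy-free division of the cake \cite{S08}. In the conclusion of \cite{Cheze}, Ch\`eze asks at which $k$ this impossibility appears. He also asks whether the difficulties of fair division always appear at $k=n-1$, or sometimes later.

We answer both questions. To see precisely where the first obstruction lies, we also need notions between $k=n$ and $k=n-1$.

\begin{Def}\label{def:W}
Let $W$ be a nonempty set of vectors $w_1\geq\cdots\geq w_{n-1}\geq0$ with sum $1$. A division is \emph{$W$-fair} if
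$$\mu_i(X_i)\geq w_1\mu_i(X_{j_1})+\cdots+w_{n-1}\mu_i(X_{j_{n-1}})$$
for every $i$, every $w\in W$ and every ordering $j_1,\ldots,j_{n-1}$ of the other players. We set $\omega(W)=(n-1)\inf_{w\in W}w_{n-1}\in[0,1]$.
\end{Def}

\begin{Rem}
A single vector with $k-1$ entries equal to $1/(k-1)$ gives $k$-proportionality, so that $\omega=0$ for $k\leq n-1$. The value $\omega=1$ characterizes proportionality. An envy-free division is $W$-fair for every $W$.
\end{Rem}

In Section~\ref{sec:finite} we prove that no finite protocol finds a connected $(n-1)$-proportional division of a cake or of a pie. We also prove that there is a finite protocol whenever $\omega(W)>0$. In Section~\ref{sec:bounded} we prove that, on the cake, there is no bounded protocol when $\omega(W)<1$. This classifies all the notions of Definition~\ref{def:W} for connected divisions of the cake:
\begin{center}
\begin{tabular}{l|l}
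$\omega(W)=1$ & a bounded protocol exists\\
$0<\omega(W)<1$ & a finite protocol exists, but no bounded one\\
$\omega(W)=0$ & no finite protocol exists
\end{tabular}
\end{center}

Approximate divisions of the cake give an example where the difficulty comes later. In Section~\ref{sec:upper} we find a connected $\eps$-$(n-1)$-proportional division with $O(n^4\log^2(n/\eps))$ queries. In Section~\ref{sec:lower} we prove that, for large fixed $n$, a power of $1/\eps$ is already necessary at $k=n-10$. Thus all three thresholds lie within the first ten steps of the scale, however large $n$ is.\\

\textbf{Related results}:\\
Stromquist's theorem \cite{S08} is the case of Theorem~\ref{thm:nofinite} with $k=2$, a cake and a deterministic protocol. From his proof we take the idea of a rigid system of ties which is perturbed when a query comes too close. On a pie a whole circle of solutions has to be hidden, and we do not know an earlier proof even for $k=2$. A different impossibility for pies, about deciding whether a strongly proportional division exists, is in \cite{JJSY}.

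For connected $\eps$-envy-free divisions, polylogarithmic protocols are known for three players \cite{DQS,BN}, four players \cite{HR} and five players \cite{MS}. Our protocol works for every $n$, with a weaker guarantee when $n\geq4$. Like those of \cite{DQS,MS}, it bisects a region of nonzero topological degree. The passage from balanced demand to an assignment goes back to \cite{Woodall}.

S.~Mackenzie and M.~Suzuki \cite{MS} proved that $\eps$-envy-freeness needs $\Omega(\eps^{-1/3})$ queries when $n\geq7$. Theorem~\ref{thm:lower} carries polynomial hardness from $k=2$ to $k=n-10$, with a much smaller exponent and for larger $n$. Their construction and ours both place the players on a cycle of comparisons unrelated to the order of the pieces. They credit this device to Y.~Kawase, B.~Roy and M.~A.~Sanpui. Lower bounds based on a hidden path go back at least to \cite{HPV}. The new difficulty for us is that a player tolerates envy proportional to her gain, so that most comparisons are only accurate up to a factor of order $n$.

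Without connectivity the picture is different: H.~Aziz \cite{Aziz} obtains envy-freeness, and hence every notion above, with polynomially many queries. Other intermediate notions are studied in that setting in \cite{MP}.

\section{First properties}

On the cake we write $F_i(x)=\mu_i([0,x])$. An \emph{elementary query} asks for $F_i(x)$, or for the smallest $x$ with $F_i(x)=y$, which we call the $y$-quantile. Each Robertson--Webb query can be answered with two elementary queries.

A connected division has cuts $0=x_0\leq\cdots\leq x_n=1$, and \emph{piece $j$} is $[x_{j-1},x_j]$. The \emph{deviations} of player $i$ are the numbers $d_i(j)=F_i(x_j)-j/n$. Her \emph{surplus} is $s_i=\mu_i(X_i)-1/n$. If she owns piece $j$, then $s_i=d_i(j)-d_i(j-1)$.

By averaging, an $\eps$-$k$-proportional division is $\eps$-$(k+1)$-proportional. A division is $\eps$-$(n-1)$-proportional if and only if
\begin{equation}\label{eq:n-1}
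(n-1)\mu_i(X_i)+\mu_i(X_j)\geq 1-(n-2)\eps\quad\text{for all }i\neq j.
\end{equation}
We also use the theorem of Stromquist and Woodall \cite{S80,Woodall}: every profile has a connected envy-free division.

\begin{Lem}\label{lem:W}
Write $\omega=\omega(W)$. Let $M_i$ and $A_i$ be the maximum and the average of the values $\mu_i(X_j)$, $j\neq i$.
\begin{enumerate}
\item If $\omega=0$, every $W$-fair division is $(n-1)$-proportional.
\item If $\mu_i(X_i)\geq\omega A_i+(1-\omega)M_i$ for all $i$, the division is $W$-fair.
\item If $\omega<1$, there is $c>0$ such that every connected $W$-fair division of the cake satisfies $s_i\geq c\max_j|d_i(j)|$ for all $i$.
\end{enumerate}
\end{Lem}

\begin{proof}
(1) The inequalities also hold for a limit vector $w$ with $w_{n-1}=0$. We average them over the orderings with a given last player.

(2) Every $w\in W$ is $\omega$ times the uniform vector plus a nonnegative vector of sum $1-\omega$.

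(3) Some $w\in W$ has $w_1>1/(n-1)$. Averaging over the orderings which start with a given share of value $M_i$, we get $\mu_i(X_i)\geq\lambda M_i+(1-\lambda)A_i$, where $\lambda=((n-1)w_1-1)/(n-2)\in(0,1]$. Since $M_i\geq A_i=1/n-s_i/(n-1)$, it follows that $s_i\geq0$ and that every piece is worth at most $1/n+2s_i/\lambda$ to player $i$. Summing over the pieces on either side of $x_j$ gives $|d_i(j)|\leq 2ns_i/\lambda$.
\end{proof}

\section{$k$-proportionality, finite protocols and connected pieces}\label{sec:finite}

There is a finite protocol for $k=n$ and none for $k=2$. The following theorem places the change at the first step.

\begin{Thm}\label{thm:nofinite}
Let $n\geq3$, $2\leq k\leq n-1$ and $\eta>0$, and let $X$ be the cake or the pie. For every deterministic protocol there is a profile, with smooth densities taking values in $[1-\eta,1+\eta]$, on which the protocol does not return a connected $k$-proportional division. For every randomized protocol there is such a profile on which it returns one with probability zero.
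\end{Thm}

It is enough to treat $k=n-1$ on the pie, since a division of the cake is a division of the pie with a cut at $0$. We build profiles whose fair divisions are the regular $n$-gons in a hidden parametrization of the circle.

Let $[j]\in\{0,\ldots,n-1\}$ be the residue of $j$ modulo $n$. For an open interval $I$ shorter than $1/n$, let $\psi_I\geq0$ be a smooth $1/n$-periodic function which is positive exactly on $I+\frac1n\mathbb Z$. A \emph{move} is a map $e=(e_1,\ldots,e_n):\mathbb R\to\mathbb R^n$ of one of the following two types.
\begin{itemize}
\item[(a)] $e_i(\theta)=\psi_I(\theta)\big([\lfloor n\theta\rfloor-i]-[j_0-i]\big)$, where $j_0\in\{0,\ldots,n-1\}$ and $I$ has rational endpoints in $(0,1/n)$.
\item[(b)] $e_i(\theta)=\psi_I(\theta)$, where $I=(-1/r,1/r)$ for an integer $r>2n$.
\end{itemize}
Moves are smooth and $1$-periodic. Put $\eta'=\min(\eta/3,n^{-4})$. We list the moves as $e^1,e^2,\ldots$, and multiply $e^m$ by a positive constant so that its derivatives of orders $0,\ldots,m$ are bounded by $\eta'2^{-m}$. For $\xi\in[0,1]^{\mathbb N}$ we set
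$$\Phi_i(\theta)=\theta+\sum_m\xi_me^m_i(\theta).$$
Then $|\Phi_i'-1|\leq\eta'$. The point of the pie with \emph{parameter} $\theta$ is $\Phi_n(\theta)$, and player $i$ values the arc from parameter $\theta$ to parameter $\theta'$ at $\Phi_i(\theta')-\Phi_i(\theta)$. The densities $\Phi_i'/\Phi_n'$ are as required.

\begin{Lem}\label{lem:rigid}
In every connected $(n-1)$-proportional division, the parameters of consecutive cuts differ by exactly $1/n$.
\end{Lem}

\begin{proof}
Write the parameters as $\theta_0+j/n+t_j$ with $t_0=t_n=0$. Put $\ell_j=t_j-t_{j-1}$ and $L=\max_j|\ell_j|$, so that $|t_j|\leq nL/2$.

The difference $[j-i]-[j-1-i]$ is $-(n-1)$ if $j\equiv i \pmod n$, and $1$ otherwise. Hence, for $t=0$, there are a number $a\geq0$ and a permutation $b$ such that player $i$ values piece $b(i)$ at $1/n-(n-1)a$ and every other piece at $1/n+a$. For general $t$, the value of piece $j$ changes by $\ell_j$, up to an error of at most $\eta'nL$.

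Let $\sigma(i)$ be the piece of player $i$. In her measure, $n-1$ times the value of piece $\sigma(i)$ plus the value of piece $b(i)$ is at least $1$. This is \eqref{eq:n-1} if $\sigma(i)\neq b(i)$, and proportionality otherwise. In both cases we get
$$r_i:=(n-1)\ell_{\sigma(i)}+\ell_{b(i)}\geq-\eta'n^2L.$$
As $\sigma$ and $b$ are permutations, $\sum_i r_i=0$, so $|r_i|\leq\eta'n^3L\leq L/n$. But $|r_i|\geq(n-2)L$ when $|\ell_{\sigma(i)}|=L$. Thus $L=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nofinite}]
We give the protocol stronger queries. A \emph{probe} $(i,y)$ returns the vector $\Phi(\theta)$, where the parameter $\theta$ is defined by $\Phi_i(\theta)=y$. Two probes answer a Robertson--Webb query. We may assume that the protocol probes its final cuts. We may also assume that the probed parameters are distinct modulo $1$, since a repetition can be recognized and answered from the earlier answers.

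Call a probe \emph{lucky} if its parameter is congruent modulo $1/n$ to $0$ or to an earlier parameter. By Lemma~\ref{lem:rigid}, a successful run contains a lucky probe.

Let $(i,y)$ be the first lucky probe, with parameter $\theta$. We choose a move as follows.
\begin{itemize}
\item If $\theta\in\frac1n\mathbb Z$, take a move of type (b) such that $I+\frac1n\mathbb Z$ contains no earlier parameter.
\item If $\theta$ is congruent to an earlier parameter $\theta'$, take a move of type (a) with $j_0=[\lfloor n\theta'\rfloor]$, such that $I+\frac1n\mathbb Z$ contains $\theta'$ and no other earlier parameter.
\end{itemize}
Infinitely many moves $e^m$ are \emph{suitable} in this sense. Each vanishes at all earlier parameters. Each also satisfies $e^m_i(\theta)\neq0$; in the second case this is because $\theta\not\equiv\theta'\pmod 1$.

Now give $\xi_m$ any other value. The earlier probes keep their parameters and their answers. The function $\Phi_i$ changes at $\theta$, but not at the ends of the component of $I+\frac1n\mathbb Z$ which contains $\theta$. Therefore the probe $(i,y)$ now has another parameter in this component. It is no longer lucky.

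For a deterministic protocol, we start from $\xi=0$. Whenever the next probe is lucky, we change a suitable coordinate not changed before. These changes define a limit $\xi$, and none of them affects an earlier answer. The run on this $\xi$ has no lucky probe, so it is not successful.

For a randomized protocol, we fix the seed and draw the $\xi_m$ independently and uniformly. Let $E_{p,m}$ be the Borel set of those $\xi$ for which the $p$-th probe is the first lucky one and $e^m$ is suitable. A line in the direction of $\xi_m$ meets $E_{p,m}$ at most once, so $E_{p,m}$ has measure zero. These countably many sets cover all successes. By Fubini's theorem, for almost every $\xi$ the probability of success over the seed is zero.
\end{proof}

Among anonymous convex notions, this is the only obstruction for positive densities. The \emph{row} of a player is the vector $(v_1,\ldots,v_n)$ of her values for the shares, her own share being first. A division is \emph{$\mathcal F$-fair} if all rows belong to a given set $\mathcal F$.

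\begin{Thm}\label{thm:finite}
Let $n\geq3$, and let $X$ be the cake or the pie.
\begin{enumerate}
\item If $\omega(W)>0$, a finite protocol finds a connected $W$-fair division for every profile.
\item Let $\mathcal F$ be a convex set of rows which contains the envy-free rows and is invariant under permutations of $v_2,\ldots,v_n$. A finite protocol finds a connected $\mathcal F$-fair division for every profile with positive densities if and only if $\mathcal F$ contains a row violating $(n-1)$-proportionality.
\end{enumerate}
\end{Thm}

\begin{proof}
The necessity in (2) is Theorem~\ref{thm:nofinite}. For the rest, it is enough to treat the cake. The protocol asks for all the $j/n$-quantiles of all the players. It then lists the connected divisions whose cuts are rational numbers or such quantiles, and tests them one by one.

To see that it stops, take a connected envy-free division. Its cuts $x_j$ are distinct. Let $S$ be the set of players whose row is constant. The points $x$ with $F_i(x)=j/n$ for all $i\in S$ form a closed interval containing $x_j$. Its left end is $0$ or one of the quantiles. So there are listed divisions arbitrarily close to the given one in which the players of $S$ keep a constant row. It remains to show that the other players are still satisfied after a small change of their rows.

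In case (1), a nonconstant envy-free row satisfies $\mu_i(X_i)>\omega A_i+(1-\omega)M_i$, and Lemma~\ref{lem:W} applies.

In case (2), such a row $v$ has positive entries. Suppose it is not interior to $\mathcal F$ in the hyperplane of rows. Then some nonzero linear form $\ell$ is nonnegative on $\mathcal F$ and vanishes at $v$. Near $v$, the cone of envy-free rows is defined by $u_1\geq u_j$ for $j\in T=\{j>1:v_j=v_1\}$. By Farkas' lemma, $\ell(u)=\sum_{j\in T}c_j(u_1-u_j)$ with $c_j\geq0$. As $v$ is not constant, we may suppose $n\notin T$. Averaging over the permutations of $u_2,\ldots,u_{n-1}$ gives $(n-2)u_1\geq u_2+\cdots+u_{n-1}$ on $\mathcal F$. By symmetry all rows of $\mathcal F$ are $(n-1)$-proportional, a contradiction.
\end{proof}

\section{Proportionality, bounded protocols and connected pieces}\label{sec:bounded}

The protocol of Theorem~\ref{thm:finite} is not bounded. One may hope to do better when $W$ is very close to proportionality. We show that this is impossible as soon as a player who sees unequal pieces demands some definite compensation, however small.

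\begin{Thm}\label{thm:unbounded}
Let $n\geq3$, and let $\varphi$ be nondecreasing on $[0,1]$, with $\varphi(0)=0$ and $\varphi(t)>0$ for $t>0$. For every $N$, every $\delta>0$ and every protocol, randomized or not, making at most $N$ queries, there is a profile on the cake with positive piecewise constant densities on which the probability of returning a connected division with
\begin{equation}\label{eq:phi}
s_i\geq\varphi\big(\max_j|d_i(j)|\big)\quad\text{for all }i
\end{equation}
is at most $\delta$.
\end{Thm}

The idea is to force two deviations to have the same order of magnitude, and to hide this order among very many.

Let $L\geq4$ be an integer. Choose $0=D(0)<D(1)<\cdots<D(4L)\leq\frac1{4n}$ with $D(m)<\varphi(D(m+1))$, and extend $D$ to $[0,4L]$ by linear interpolation. Under \eqref{eq:phi} all surpluses are nonnegative, and:
\begin{equation}\label{eq:rule}
\text{if $s_i\leq D(a)$ and $|d_i(j)|=D(b)$ for some $j$, then $b<a+2$.}
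\end{equation}

Let $\mathcal C$ be a polygonal curve from $(0,0,L)$ to $(L,3L+4,0)$ along which the three coordinates $(\sigma,\alpha,\beta)$ are strictly monotone. There are two players $A$ and $B$, and $n-2$ \emph{uniform} players with the Lebesgue measure. For $(\sigma,\alpha,\beta)\in\mathcal C$ and $0\leq\lambda\leq3L$ we set
\begin{align*}
F_A(x)&=\tfrac1n+D(\alpha), & F_B(x)&=\tfrac1n-D(\beta) &&\text{at }x=\tfrac1n+D(\sigma),\\
F_A(x)&=\tfrac2n+D(3L-\lambda), & F_B(x)&=x &&\text{at }x=\tfrac2n-D(\lambda).
\end{align*}
These points fill two intervals $I$ and $J$. We also set $F_A(x)=F_B(x)=x$ for $x=0$ and for $x\geq\frac{11}{4n}$, and interpolate linearly elsewhere. Both functions are strictly increasing and piecewise linear. A triple $(\sigma,\alpha,\beta)$ is called
\begin{itemize}
\item \emph{left} if $\sigma\leq\beta-4$ and $\alpha+\beta\leq3L-4$,
\item \emph{right} if $\sigma\geq\beta+4$ and $\alpha+\beta\geq3L+4$.
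\end{itemize}

\begin{Lem}\label{lem:LR}
Under \eqref{eq:phi}, the cut $x_1$ lies in $I$, and the corresponding point of $\mathcal C$ is neither left nor right.
\end{Lem}

\begin{proof}
Proportionality gives $x_1\geq1/n$ and, by downward induction, $x_j\leq j/n$ for $j\geq2$. If $x_1$ were to the right of $I$, or $x_2$ to the left of $J$, the formulas above would give $d_i(1)>d_i(2)$ for every player, and nobody could own piece~2. So $x_1\in I$ and $x_2\in J$. The pairs $(d_i(1),d_i(2))$ are then
$$A:\ (D(\alpha),D(3L-\lambda)),\quad B:\ (-D(\beta),-D(\lambda)),\quad\text{uniform}:\ (D(\sigma),-D(\lambda)).$$
The owner $i$ of piece 3 has $F_i(x_3)\geq3/n-D(\lambda)\geq\frac{11}{4n}$. Thus all distribution functions agree at $x_3,\ldots,x_n$, and the surpluses of the owners of pieces $3,\ldots,n$ add up to $-d_i(2)\leq D(\lambda)$. We call these pieces \emph{late}. The owner of a late piece has surplus at most $D(\lambda)$. We now apply \eqref{eq:rule}.

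Suppose the point is left. Then $\beta>0$, so $B$ does not own piece 1. If $B$ owns piece 2, then $\lambda\leq\beta\leq L$, so $3L-\lambda\geq\max(\alpha,\lambda)+4$. Thus $A$ can own neither piece 1 nor a late piece, which is impossible. If $B$ owns a late piece, then $\lambda>\beta-2\geq\sigma+2$. Thus no uniform player owns piece 1 or piece 2, and $A$ would have to own both.

Suppose the point is right. Then $\sigma>0$, so no uniform player owns piece 2. If $B$ owns it, then $\lambda\leq\beta\leq L$, so $\min(\sigma,\alpha)\geq\lambda+4$ and no other player can own piece~3. If $A$ owns it, then $\alpha\leq3L-\lambda$, so $\beta\geq\lambda+4$. Thus $B$ can own neither piece 1 nor a late piece.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
We treat the output $x_1$ as a last query, so that there are at most $q=2N+1$ elementary queries. Fix an integer $r\geq q/\delta$. Starting from $T_0=[0,L]$, choose $T_m$ uniformly among $r$ prescribed closed intervals in the interior of $T_{m-1}$, at mutual distances greater than $8$. If $L$ is large, this can be done for $m=1,\ldots,q$ with all lengths at least $4$. For $T_m=[a,b]$, set
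$$c_m^-=(a,\,3L-4-b,\,b),\qquad c_m^+=(b,\,3L+4-a,\,a).$$
Let $\mathcal C$ have the successive vertices $(0,0,L),c_1^-,\ldots,c_q^-,c_q^+,\ldots,c_1^+,(L,3L+4,0)$. By convexity, the curve is left up to $c_q^-$ and right from $c_q^+$ on.

An elementary query either has an answer independent of $\mathcal C$, or prescribes one coordinate of a point of $\mathcal C$ and is answered by that point. We say that the $m$-th query \emph{hits} if it prescribes a value between the corresponding coordinates of $c_m^-$ and $c_m^+$. If it does not hit, its answer depends only on $T_1,\ldots,T_m$.

Fix the seed. If no earlier query has hit, the $m$-th query is determined by $T_1,\ldots,T_{m-1}$. The $r$ choices of $T_m$ give disjoint ranges in each coordinate, so it hits with probability at most $1/r$. By Lemma~\ref{lem:LR}, the last query of a successful run hits. Hence the average probability of success is at most $q/r\leq\delta$.
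\end{proof}

We can now state the classification.

\begin{Thm}\label{thm:tri}
For connected $W$-fair divisions of the cake among $n\geq3$ players:
\begin{enumerate}
\item a bounded protocol exists if and only if $\omega(W)=1$, that is, if and only if $W$-fairness is proportionality;
\item a finite protocol exists if and only if $\omega(W)>0$, that is, if and only if $W$-fairness does not imply $(n-1)$-proportionality.
\end{enumerate}
\end{Thm}

\begin{proof}
Part (1) follows from \cite{EP}, Lemma~\ref{lem:W}(3) and Theorem~\ref{thm:unbounded}. If $\omega(W)=0$, then $W$-fairness implies $(n-1)$-proportionality by Lemma~\ref{lem:W}(1). This implication excludes a finite protocol by Theorem~\ref{thm:nofinite}, which in turn forces $\omega(W)=0$ by Theorem~\ref{thm:finite}. This proves (2).
\end{proof}

\noindent\textbf{Example:} Each of three players demands $51\%$ of the value of the better of the two other shares plus $49\%$ of the value of the worse. A finite protocol satisfies them with connected pieces, but no bounded protocol does.

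\section{Approximate $(n-1)$-proportionality}\label{sec:upper}

For $n\geq7$, connected $\eps$-envy-free divisions need $\Omega(\eps^{-1/3})$ queries \cite[Theorem 4.1]{MS}. Does this obstruction also appear at the first step? It does not.

\begin{Thm}\label{thm:upper}
For $n\geq3$ and $0<\eps\leq1$, a deterministic protocol finds a connected $\eps$-$(n-1)$-proportional division of the cake with $O(n^4\log^2(n/\eps))$ queries.
\end{Thm}

A player who receives a favorite piece has room to spare, unless $n-1$ pieces are nearly tied for her. Once $x_1$ is fixed, this can only happen near a few configurations, and only there do we need accurate information.

Put $\gamma=\min(\eps/12,1/n)$. A profile $\nu$, with distribution functions $G_i$, is \emph{consistent} if $G_i(x)=F_i(x)$ whenever the protocol has learnt $F_i(x)$. The consistent profiles form a convex set containing $\mu$.

\begin{Lem}\label{lem:scan}
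For any $c\in[0,1]$, we can ensure the following with $O(n^4\log(n/\gamma))$ queries. If a connected division with $x_1=c$ is $3\gamma$-envy-free for some consistent profile, then it is $\eps$-$(n-1)$-proportional for $\mu$.
\end{Lem}

\begin{proof}
Fix a player $i$ and ask for $\alpha=F_i(c)$. Call \emph{centers} the numbers
$$j\alpha,\qquad 1-j\alpha,\qquad 1-j\,\frac{1-\alpha}{n-1}\qquad(1\leq j\leq n-1).$$
Put $\rho=1/(2n^2)$. For each center $z$, ask for the quantiles at those of the values $z$ and $z\pm\gamma(1+\rho)^m$, $m\geq0$, which lie in $[0,1]$. This takes $O(n^3\log(n/\gamma))$ queries per player.

Let $\nu$ be consistent. If $G_i(x)$ is within distance $d$ of a center, then
\begin{equation}\label{eq:grid}
|F_i(x)-G_i(x)|\leq\gamma+\rho d.
\end{equation}
Indeed, $F_i(x)$ lies between the nearest requested values strictly below and strictly above $G_i(x)$, where we use $0$ or $1$ if there is none.

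Let $v_j$ be the value of piece $j$ for $\nu_i$. Let $\tau$ be the largest of these values and $v_b$ the smallest, and put
$$s=\sum_{j\neq b}(\tau-v_j)=(n-1)\tau+v_b-1.$$
Then $G_i(x_j)$ is within $s$ of $j\tau$ if $j<b$, and within $s$ of $1-(n-j)\tau$ if $j\geq b$. Since $v_1=\alpha$, the number $\tau$ is within $s$ of $\alpha$ if $b\neq1$, and within $s$ of $(1-\alpha)/(n-1)$ if $b=1$. So $G_i(x_j)$ is within $ns$ of a center for $1\leq j\leq n-1$.

By \eqref{eq:grid}, the values of a piece for $\mu_i$ and $\nu_i$ differ by at most $2(\gamma+\rho ns)$. Therefore, for $j\neq i$,
\begin{align*}
(n-1)\mu_i(X_i)+\mu_i(X_j)&\geq(n-1)(\tau-3\gamma)+v_b-2n(\gamma+\rho ns)\\
&=1-(5n-3)\gamma\ \geq\ 1-(n-2)\eps,
\end{align*}
which is \eqref{eq:n-1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We identify the set $\Delta$ of cut vectors with the standard simplex by means of the lengths of the pieces. Let $o$ be its center. For a profile $\nu$ and $x\in\Delta$, let $v_{ij}$ be the value of piece $j$ for $\nu_i$. Let $p_{ij}$ be proportional to $\max(0,v_{ij}-\max_lv_{il}+\gamma)$, with $\sum_jp_{ij}=1$. Put
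$$\Psi_\nu(x)=\Big(\frac1n\sum_ip_{ij}\Big)_{1\leq j\leq n}.$$
An empty piece receives weight zero. So the continuous map $\Psi_\nu$ sends every face of $\Delta$ into itself, and its Brouwer degree at $o$ is $1$. If $\Psi_\nu(x)=o$, the matrix $(p_{ij})$ is doubly stochastic. By Birkhoff's theorem its support contains a permutation, which makes $x$ a $\gamma$-envy-free division for $\nu$.

To \emph{scan} $c$ means to ask the queries of Lemma~\ref{lem:scan}. After each scan, the protocol looks for a connected division whose first cut is a scanned point and which is $3\gamma$-envy-free for some consistent profile. This needs no query. If there is one, the protocol returns it, and the answer is correct by the lemma.

Suppose there is none. Let $a<b$ be scanned points or ends of the cake, and consider the slab $S(a,b)=\{x\in\operatorname{int}\Delta:a<x_1<b\}$. For no consistent $\nu$ does $\Psi_\nu$ take the value $o$ on the boundary of the slab. By convexity and homotopy invariance, the degree of $\Psi_\nu$ on $S(a,b)$ at $o$ is the same for all consistent $\nu$. In particular, the answers determine it for $\mu$.

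The protocol first scans $0$. It then maintains a slab of nonzero degree, starting with $S(0,1)$. Each player with $\mu_i([a,b])>0$ is asked to halve $[a,b]$. Let $c$ be a median of these marks for the weights $\mu_i([a,b])$. The protocol scans $c$. If it does not stop, it keeps one of $S(a,c)$ and $S(c,b)$ with nonzero degree. Players carrying at least half of the total weight have their weight at least halved, so $\sum_i\mu_i([a,b])$ is multiplied by at most $3/4$.

After $O(\log(n/\gamma))$ rounds this sum would be at most $\gamma$. The slab contains a $\gamma$-envy-free division for $\mu$, and moving its first cut to $a$ would give a $3\gamma$-envy-free division. Since $a$ has been scanned, the protocol has already stopped.
\end{proof}

\section{Approximate $(n-10)$-proportionality}\label{sec:lower}

How much later does the obstruction appear? We show that the delay is bounded independently of $n$. The constants have not been optimized.

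\begin{Thm}\label{thm:lower}
There are absolute constants $n_0$ and $c>0$ with the following property. Let $n\geq n_0$ and $2\leq k\leq n-10$, and let $\eps>0$ be small enough in terms of $n$. Every protocol, randomized or not, which finds a connected $\eps$-$k$-proportional division of the cake with probability at least $1/2$ on every profile makes at least $\eps^{-c}$ queries in the worst case.
\end{Thm}

It is enough to treat $k=n-10$. We first hide a path in a system of six equations, and then build a cake whose fair divisions solve this system. Throughout, $n$ is fixed, $Q$ is a large integer and $H=1000Q$. The symbol $o(1)$ refers to $Q\to\infty$, uniformly in all other data.

\subsection{A hidden path}
Let $\xi_1,\ldots,\xi_Q$ be independent and uniform in $\{1,\ldots,Q\}$, and let $T=200Q^2$. Put $p_0=H/2$ and
$$p_a=p_{a-1}+H+\xi_m/Q\qquad\text{for }200Q(m-1)<a\leq200Qm.$$
The \emph{windows} are the intervals $W_a=[p_a,p_a+100]$, $0\leq a\leq T$. They lie in $[0,H^3/2]$. A \emph{probe} at a real number tells whether it lies in a window and, if so, returns $a$ and $p_a$.

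\begin{Lem}\label{lem:path}
An algorithm making $q<Q$ probes makes one in $W_T$ with probability at most $q/Q$.
\end{Lem}

\begin{proof}
Fix the seed. Consider the fictitious run in which the $m$-th probe ignores the windows of index $a>200Qm$. In this run the position of the $m$-th probe depends only on $\xi_1,\ldots,\xi_{m-1}$. Increasing $\xi_m$ by one shifts all the ignored windows by $200$. The total range of shifts is less than $200Q$, and consecutive $p_a$ are at least $H$ apart. So, the other $\xi$'s being fixed, at most one value of $\xi_m$ puts this probe in an ignored window. With probability at least $1-q/Q$ this never happens. The fictitious run is then the true one, and it avoids $W_T$.
\end{proof}

Let $r(u)=\min(1,\max(0,u/100))$, and define two angles
$$\alpha(u)=\frac\pi8+2\pi\sum_{a=0}^Tr(u-p_a),\qquad\beta(u)=\alpha(u)+\frac\pi4-\frac\pi2\,r(u-p_0).$$
Put $\bar y=\min(3,\max(-3,y))$. Let $f_1$ and $f_2$ be the continuous functions with the following values, and affine in between:
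\begin{itemize}
\item $f_1=-9$ on $(-\infty,-2]$, $f_1=0$ on $[-1,1]$, $f_1=9$ on $[2,\infty)$;
\item $f_2=2$ on $(-\infty,-1]$, $f_2=0$ on $[0,H^3]$, $f_2=-9$ on $[H^3+1,\infty)$.
\end{itemize}
The unknowns are $z=(z_1,\ldots,z_6)=(s,u,y_1,\ldots,y_4)$ and $v$. We set
\begin{align*}
E_1&=(f_1(s)-1)+\bar y_3^2/2+\bar y_4^2/2, & E_2&=(1-f_2(u))-\bar y_1^2/2-\bar y_2^2/2,\\
E_3&=\bar y_1-\cos\alpha(u)+\cos\beta(v), & E_4&=\bar y_2-\sin\alpha(u)+\sin\beta(v),\\
E_5&=\bar y_3+\sin\alpha(u)+\cos\beta(v), & E_6&=\bar y_4-\cos\alpha(u)+\sin\beta(v).
\end{align*}
Each $E_l$ is a sum of three \emph{terms}. Each term depends on one variable, is bounded by $10$ in absolute value and is $10$-Lipschitz. Let
$$\mathcal B=[-2,2]\times[-1,H^3+1]\times[-3,3]^4.$$
Then $E_l\geq1$ when $z_l$ is above the $l$-th interval of $\mathcal B$, and $E_l\leq-1$ when it is below.

\begin{Lem}\label{lem:decode}
Suppose that $z\in\mathcal B$, that all $E_l=o(1)$ and that $-o(1)\leq v-u\leq H+o(1)$. Suppose also that $v-u=o(1)$ if $s\leq-1$, and that $v-u=H+o(1)$ if $s\geq1$. Then $u\in W_T$ for large $Q$.
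\end{Lem}

\begin{proof}
Put $\theta=\beta(v)-\alpha(u)$. Eliminating $y_1,\ldots,y_4$ gives
$$\sin\theta=f_1(s)+o(1),\qquad\cos\theta=f_2(u)+o(1).$$
If $u\geq H^3$, then $\theta=-\pi/4$ and $f_2(u)\leq0$, which is impossible.

If $u\leq0$, then $\theta=\frac\pi4+\frac{3\pi}2r(v-p_0)$. For $s\leq-1$ we get $\theta=\pi/4$, and for $s\geq1$ we get $\theta=7\pi/4$. In both cases $\sin\theta$ has the wrong sign. For $|s|\leq1$ we get $\theta=\pi+o(1)$, and $\cos\theta$ has the wrong sign.

Thus $0<u<H^3$. Then $\cos\theta=o(1)$, so $|s|>1$. If $s<-1$, then $|\theta|\leq\pi/4+o(1)$, which is impossible. So $s>1$ and $v=u+H+o(1)$. Now
$$\frac{\alpha(u+H)-\alpha(u)}{2\pi}=1-r(u-p_T)+\sum_{a=1}^T\big(r(u+H-p_a)-r(u-p_{a-1})\big).$$
The sum has at most one nonzero term, of absolute value at most $1/100$. If $u\notin W_T$, then $r(u-p_T)\in\{0,1\}$, and $\theta$ is within $\pi/4+\pi/50+o(1)$ of $2\pi\mathbb Z$. This contradicts $\cos\theta=o(1)$.
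\end{proof}

\subsection{From local values to a cake}
Let $R=H^4$. We describe the $j$-th cut by a coordinate $t_j\in[-R,R]$. A \emph{local model} gives to piece $j$, for player $i$, the \emph{local value}
$$g_{ij}(t)=c_{ij}+\rho_{ij}(t_j)-\rho_{i,j-1}(t_{j-1}),$$
where the $\rho_{ij}$ are nondecreasing Lipschitz functions and $\rho_{i0}=\rho_{in}=0$. We say that piece $j$ is \emph{null} for $i$ if $g_{ij}$ is identically zero. We require:
\begin{itemize}
\item[(L1)] each player has at most $10$ non-null pieces, and each piece is non-null for at most $12$ players;
\item[(L2)] $g_{ij}(t)\leq0$ whenever $t_{j-1}=R$ or $t_j=-R$.
\end{itemize}

Let $\Gamma\geq1$ bound all $|c_{ij}|$ and $|\rho_{ij}|$, and put $K=10n^2\Gamma$. The associated cake consists of $n$ intervals $C_1,\ldots,C_n$, separated by $n-1$ \emph{zones}, each identified with $[-R,R]$. On the $j$-th zone, player $i$ has the measure $d\rho_{ij}$. On each outer third of $C_j$ she has mass $K$, and on the middle third she has mass $K+c_{ij}+\rho_{ij}(-R)-\rho_{i,j-1}(R)$, all spread uniformly. If the cuts lie in the zones, piece $j$ has mass $3K+g_{ij}(t)$. Finally, each measure is normalized.

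\begin{Lem}\label{lem:local}
Suppose $n\geq23$ and $\delta:=120n^6\Gamma\eps\leq1$. Consider a connected $\eps$-$(n-10)$-proportional division of this cake. Let $t_j$ be the point of the $j$-th zone nearest to $x_j$, and put $L_i=\max_jg_{ij}(t)\geq0$. Then every player $i$ owns a piece of local value at least $L_i/n-\delta$.
\end{Lem}

\begin{proof}
We work before normalization, where the error is at most $\eps'=4nK\eps\leq\Gamma$. Let the reference measure have mass $K$ on each third and no mass on the zones. Its distribution function is within $(n+1)\Gamma$ of that of every player. By approximate proportionality, each piece has reference mass at least $3K-(2n+4)\Gamma$. So the reference mass of $[0,x_j]$ is $3jK+a_j$ with $|a_j|<K$, and $x_j$ lies in its zone or in an adjacent third. Piece $j$ therefore has mass
$$3K+g_{ij}(t)+e_j,\qquad e_j=a_j-a_{j-1},\qquad\sum_je_j=0.$$

Put $e=-\min_je_j$. We claim that $e\leq n(n+1)\eps'$. If $e_j<0$, then $t_{j-1}=R$ or $t_j=-R$, so the local value of piece $j$ is at most $0$ by (L2). Its owner has at least $k=n-10$ null pieces. Comparing piece $j$ with $k-1$ others among them, we get
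\begin{equation}\label{eq:e}
e_l+e\leq n(e_j+e+\eps')\quad\text{for every piece $l$ which is null for her.}
\end{equation}
Suppose $e>n\eps'$. Taking $e_j=-e$ in \eqref{eq:e}, we find $n-10>12$ pieces $l$ with $e_l+e\leq n\eps'$, and hence with $e_l<0$. By (L1), every piece is null for the owner of one of them. A second use of \eqref{eq:e} gives $e_l+e\leq n(n+1)\eps'$ for all $l$. Averaging over $l$ proves the claim.

Thus $|e_j|\leq n^3\eps'$ for all $j$, and the local values satisfy the inequalities of $k$-proportionality up to $3n^3\eps'=\delta$. If player $i$ does not own a piece of local value $L_i$, we apply this to such a piece together with $k-2$ other null pieces.
\end{proof}

\subsection{The players}
From now on, ``value'' means local value. The \emph{length} of piece $j$ is $t_j-t_{j-1}$, which may be negative. Put $\eta=H^{-500}$.

\smallskip
\emph{The order on the cake.} Seven pieces $A_0,\ldots,A_6$ are \emph{anchors}. The first piece of the cake is $A_0$ and the last is $A_6$. The pieces between $A_{l-1}$ and $A_l$ form \emph{block $l$}. The variable $z_l$ is the coordinate of the first cut of block $l$, and $v$ is that of the last cut of block 2. Block 1 contains two adjacent pieces $Z,Z'$. Block 2 contains a piece $M$, which splits it into a part for $u$ on the left and a part for $v$ on the right. All other pieces are \emph{readers}. Each reader carries a function $h$ of one variable and is placed in the block, or part of a block, of this variable.

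\smallskip
\emph{The cycle.} A \emph{station} is an anchor, a reader, or the triple $\{M,Z,Z'\}$. The $n-2$ stations are arranged on an oriented cycle, in the following order:
\begin{itemize}
\item $A_0$, three readers carrying the terms of $E_1$, then $A_1$, and so on up to three readers carrying the terms of $E_6$, then $A_6$;
\item eighteen readers carrying the opposites of these eighteen terms;
\item a reader carrying $\zeta(s)$, the triple, and a reader carrying $-\zeta(s)$.
\end{itemize}
Here $\zeta=-1$ on $(-\infty,-1]$, $\zeta=2$ on $[1,\infty)$, and $\zeta$ is affine in between.

The remaining readers are \emph{idle} and carry $h=0$. We insert at least one of them between any two of the stations above. On the cake we place them side by side in block 3. For $n\geq n_0$ we can order them there so that neighbors on the cycle are not adjacent, and so that the first and the last have only idle neighbors on the cycle. Then consecutive stations never contain adjacent pieces.

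\smallskip
\emph{The values.} Each edge of the cycle is an \emph{ordinary} player, and her \emph{options} are the pieces of her two stations. Thus each station has an incoming and an outgoing player. The last two players are \emph{gauges}, with options $M,Z,Z'$. For a piece with left coordinate $t$ and right coordinate $t'$, the values are as follows.
\begin{itemize}
\item A reader is worth $\int_t^{t'}w$ to its incoming player and $\int_t^{t'}wH^{h}$ to its outgoing player. The weight $w>0$ is defined below.
\item The anchor $A_l$ is worth $\phi_l=\eta\,(m_{l+1}(t')-m_l(t))$ to its two players. Here $m_0=0$ and $m_7=1$. For $1\leq l\leq6$, the function $m_l$ is $0$ at $-R$, is $l/7$ on $[-R/2,R/2]$, is $1$ at $R$, and is affine in between. Always $\phi_l\leq\eta$.
\item Each of $Z,Z'$ is worth its length to the two players of the triple and to the gauges.
\item If $M$ has length $\tau$, it is worth $\eta\tau$ to the two players of the triple and $\tau-H$ to the gauges.
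\end{itemize}
These formulas prescribe $\rho_{ij}$ at the ends of the options of player $i$, with no conflict. Her other functions $\rho_{ij}$ are zero. A piece which is adjacent to one of her options, and is not itself an option, receives a constant $c_{ij}$ so negative that its value is never positive. Her other pieces are null.

A player has at most $3+3+4=10$ non-null pieces, and a piece is an option of at most four players. This gives (L1), and (L2) is clear from the formulas.

\smallskip
\emph{The weights.} Their role is to prevent a query from counting windows. We take $w=1$, except on the windows $W_1,\ldots,W_T$ when $h$ involves $\alpha$ or $\beta$. Between these windows such an $h$ has a constant value $h_0$, and on each of them it is a translate of one fixed function. Since $\pm\pi/8$ is not an extremum of the sine or the cosine, $h-h_0$ takes both signs on the window.

Let $f=H^{h-h_0}-1$, and let $I_+$ and $I_-$ be the integrals of its positive and negative parts over a window. They lie in $[1,100H^2]$ for large $H$. On the window we take $w$ proportional to $1/I_+$ where $f>0$ and to $1/I_-$ elsewhere, with mean $1$. Then
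\begin{equation}\label{eq:neutral}
\int_{W_a}w=100,\qquad\int_{W_a}wH^h=100H^{h_0}\qquad(1\leq a\leq T).
\end{equation}
Moreover $H^{-3}\leq w\leq H^3$. So the densities $w$ and $wH^h$ lie in $[H^{-13},H^{13}]$, and we can take $\Gamma=H^{18}$. We take the primitives from $-R$, and choose all $c_{ij}$ independent of $\xi$.

\begin{Lem}\label{lem:sound}
If $\eps\leq H^{-1020}$ and $Q$ is large, every connected $\eps$-$(n-10)$-proportional division of this cake satisfies $u\in W_T$.
\end{Lem}

\begin{proof}
Lemma~\ref{lem:local} applies with $\delta\leq H^{-1000}$. Hence a player with $L_i\geq H^{-950}$ owns one of her options, of value at least $L_i/(2n)$.

\emph{Step 1: some ordinary player has $L_i\geq\eta/14$.} This is clear if a piece other than an anchor has length greater than $1$. Otherwise, as the $m_l$ are nondecreasing and $2/R$-Lipschitz, the values of the seven anchors add up to at least $\eta(1-2n/R)\geq\eta/2$.

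\emph{Step 2: the ordinary players all choose the same direction on the cycle.} We put $h=0$ for the anchors and the triple. Let an ordinary player $i$ with $L_i\geq H^{-900}$ own a piece of a station, and let $i'$ be the other player of this station. Then
\begin{equation}\label{eq:prop}
L_{i'}\geq H^{-\sup|h|}L_i/(2n).
\end{equation}
If $L_{i'}\geq H^{-900}$ as well, then $i'$ owns a piece of her other station. This needs a proof only for the triple. If $i$ and $i'$ both owned pieces there, one of these would be $Z$ or $Z'$, of length at least $H^{-950}$. Both gauges would then also own pieces of the triple, giving four owners for three pieces.

We start from the player of Step 1 and go round the cycle. Only $38$ stations have $h\neq0$, so the total loss in \eqref{eq:prop} is at most a factor $(2n)^nH^{380}$, and all the $L_i$ stay above $H^{-900}$. Therefore either each station gives a piece to its incoming player, or each gives a piece to its outgoing player. The gauges own the two remaining pieces of the triple.

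\emph{Step 3: the lengths.} The owner of an anchor has $L_i\leq2n\eta$. Following \eqref{eq:prop} from any ordinary player up to such an owner, we get $L_i\leq H^{-119}$ for all ordinary players. So every reader has length in $(0,H^{-106}]$. The lengths of $Z$ and $Z'$ are their values for their owners, and lie in $[-\delta,H^{-119}]$. Hence the ends of each reader are within $o(1)$ of its variable, and $v-u=\tau+o(1)$.

Some gauge owns $Z$ or $Z'$, so Lemma~\ref{lem:local} gives $\tau\leq H+o(1)$. If a gauge owns $M$, then $\tau\geq H-\delta$. Otherwise $\tau>0$.

\emph{Step 4: the equations.} Put $\ell_i=\log_HL_i$. At a station with incoming player $i$ and outgoing player $i'$, consider $\ell_{i'}-\ell_i-h$, where $h$ is evaluated at its variable. By Step 3, the ratio of their values for the piece one of them owns there is $H^{h+o(1)}$. So these numbers are all at least $-o(1)$ for one direction of Step 2, and all at most $o(1)$ for the other. Their sum over the cycle is zero, because every function appears together with its opposite. Hence each of them is $o(1)$. It follows that
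\begin{equation}\label{eq:anchors}
\log_H\phi_l-\log_H\phi_{l-1}=E_l+o(1)\qquad(1\leq l\leq6),
\end{equation}
and that both players of the triple have $L_i=\phi_0H^{\zeta(s)+o(1)}$.

\emph{Step 5: $z\in\mathcal B$.} If $z_l$ is not above its interval, all cuts of block $l$ are at most $R/2$. If it is not below, they are at least $-R/2$. Suppose $l$ is the first index with $z_l$ above its interval. Then $\phi_{l-1}\geq\eta/7$, so \eqref{eq:anchors} gives $E_l\leq o(1)$, whereas $E_l\geq1$. Suppose $l$ is the last index with $z_l$ below its interval. Then $\phi_l\geq\eta/7$, so $E_l\geq-o(1)$, whereas $E_l\leq-1$. Thus $z\in\mathcal B$, all $\phi_l$ equal $\eta/7$, and all $E_l=o(1)$.

\emph{Step 6: the piece $M$.} If $s\leq-1$, then $\eta\tau\leq\eta H^{-1+o(1)}$, so $\tau=o(1)$. If $s\geq1$, the two players of the triple own pieces of value $\eta H^{2+o(1)}$, while $M$ is worth at most $\eta(H+1)$ to them. So a gauge owns $M$, and $\tau=H+o(1)$. Lemma~\ref{lem:decode} now applies.
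\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the largest $Q$ with $H^{1020}\leq1/\eps$. Let $F_i^0$ be the distribution function obtained by using $w=1$ and $h=h_0$ on $W_1,\ldots,W_T$ in the readers which involve $\alpha$ or $\beta$. It does not depend on $\xi$. By \eqref{eq:neutral}, $F_i=F_i^0$ outside the copies of the windows in the zones. On a copy where they differ, both are strictly increasing and they agree at its ends.

Hence $F_i(x)$ is found with one probe, at the coordinate of $x$. A quantile of $F_i$ either equals the corresponding quantile of $F_i^0$ or lies in the same copy of a window, so it is also found with one probe.

A protocol with $q$ queries can thus be simulated with $2q$ probes. We add a last probe at $u$. By Lemma~\ref{lem:sound}, it falls in $W_T$ with probability at least $1/2$. Lemma~\ref{lem:path} gives $2q+1\geq Q/2$, and so $q\geq\eps^{-1/1100}$ for small $\eps$.
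\end{proof}

\section{Conclusion}

For connected divisions of the cake, three obstructions separate proportionality from envy-freeness, and they lie at three different places. Among the notions of Definition~\ref{def:W}, bounded protocols disappear as soon as we leave proportionality, and finite protocols disappear exactly at $(n-1)$-proportionality. Approximation with polylogarithmically many queries survives this first step but, for large $n$, not the tenth.

Some questions remain open. We do not know the complexity of approximation for $n-9\leq k\leq n-2$ and large $n$. Theorem~\ref{thm:upper} counts only queries, and we do not know whether the running time can also be made polynomial in $n$ and $\log(1/\eps)$. Finally, Theorems~\ref{thm:unbounded} and~\ref{thm:lower} are proved only for the cake. The freedom to rotate the cuts of a pie does not help finite protocols, but it might help bounded ones.

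\end{document}
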